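# Secure Computation of Convex Programs over a Network, With and Without a Known Interior Point

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a network of processors that solve a convex program in $M$ public variables, where each processor holds its own costs and constraints. Private costs are commonly protected by revealing only their sum. We ask whether private constraints can be protected in the same way, by revealing only the intersection of the feasible sets. Security is information-theoretic, against nodes that follow the algorithm. If a point at depth $\epsilon$ inside the feasible set is known in advance, communication polynomial in $M$ and $\log(1/\epsilon)$ suffices. Our main result is that the mere existence of such a point is not enough. On every connected graph with at least three nodes, for $M\ge 11$ and $\epsilon$ below a fixed inverse power of $M$, some node must send $(1/\epsilon)^{\Omega(M)}$ bits. Grid search is therefore optimal up to the constant in the exponent. For linear programs with 11 variables and $m$ constraints per node, some node must send $\Omega(m)$ bits. The lower bounds allow constant error in both correctness and security, any number of rounds, and arbitrary correlated randomness.**

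***Index Terms*— Distributed Optimization, Privacy, Communication Complexity, Incidence Geometry**

## I. INTRODUCTION

We consider the problem of solving a convex program whose costs and constraints are divided among the nodes of a connected graph. Neely [1] gives an algorithm for this problem with two aims. One is load sharing: each node handles its own constraints and exchanges short messages with its neighbors. The other is security: each node has private variables that the others should not learn. The security argument of [1] is that rescaling the private variables leaves every message unchanged. This leaves open what the messages say about the constraints themselves. In this paper, we ask whether an algorithm with short messages can hide everything about the other nodes' constraints except their combined effect.

For costs, the corresponding requirement is well studied. The function sharing method of [2] [3] adds random masks that cancel across the network, so that a curious node has difficulty distinguishing two collections of costs with the same sum. There the constraint set is common to all nodes. If a constraint is regarded as a cost with values $0$ and $\infty$, then summing costs means intersecting feasible sets, and the same requirement makes sense for the problem of [1]. In particular, it says that a constraint made redundant by other constraints should leave no trace.

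Without security, the communication needed for convex programs is studied in [4] [5], and cutting plane methods use a number of bits that is polynomial in the dimension and in the logarithm of the accuracy. General secure computation [6] has been applied to linear programs [7], but it starts by secret sharing the entire input. Private feasible sets that are subsets of a finite alphabet are treated in [8]. On the side of lower bounds, privacy can force exponential communication between two parties [9], private information retrieval from one server requires sending the whole database [10], and bounds for statistically secure computation of particular functions among many parties are proved in [11]. These bounds concern protocols that reveal nothing beyond a prescribed output. Our requirement is much weaker, as a node may learn the whole combined program of the other nodes. We know of no earlier superpolynomial lower bound for convex programs under this requirement.

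We make three contributions. First, we prove that on every connected graph with at least three nodes, and in dimension at least 11, meeting the requirement forces communication linear in the number of constraints and exponential in the dimension. This holds even when the feasible set has an interior point. Second, we show that polynomial communication suffices on every connected graph once an interior point is *known*, whereas a known feasible point does not help. The algorithm combines two existing tools, masked summation [12] and optimization from membership queries [13] [14]. Third, we give a martingale method that turns sparsity of small subgraphs into a communication lower bound for three or more parties.

The next section defines the problem and the security requirement. Section III presents the algorithm and states the bounds, and Section IV contains the proofs.

## II. PROBLEM FORMULATION

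Consider a connected undirected graph with $K$ nodes. The program of [1] is:

*Problem A:*

$$\begin{aligned} \text{Minimize:}\quad & \textstyle\sum_{k=1}^K g_k(\vec x,\vec p_k)\\ \text{Subject to:}\quad & \vec f_k(\vec x,\vec p_k)\le \vec b_k,\quad \vec p_k\in\Theta_k \quad \text{for all } k\\ & \vec x\in\Omega\cap\Omega_1\cap\dots\cap\Omega_K\end{aligned}$$

Here $\vec x\in\mathbb R^M$ is the vector of public variables, and $\vec p_k$ is the vector of private variables of node $k$. The *data* of node $k$ is $(g_k,\vec f_k,\vec b_k,\Theta_k,\Omega_k)$. All functions are convex and continuous, and all sets are convex and compact. We normalize so that $\Omega=[-1,1]^M$ and $0\le g_k\le1$. Distances are measured in the maximum norm $\|\cdot\|$ unless stated otherwise.

Let $\phi_k(\vec x)$ be the least value of $g_k(\vec x,\vec p_k)$ over all $\vec p_k$ that meet the constraints of node $k$. Set $\phi_k(\vec x)=\infty$ if there is no such $\vec p_k$ or if $\vec x\notin\Omega\cap\Omega_k$. Let $X_k$ be the set where $\phi_k$ is finite. For a group $J$ of nodes, define:

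$$\phi_J\triangleq\sum_{k\in J}\phi_k,\qquad X_J\triangleq\bigcap_{k\in J}X_k$$

We drop the subscript when $J$ contains all nodes. Each node can compute its own $\vec p_k$ from $\vec x$, so it suffices to solve:

*Problem B:* Minimize $\phi(\vec x)$ subject to $\vec x\in X$.

An *algorithm* runs for finitely many synchronous rounds over private links. Each node has a random seed. The seeds may have any joint distribution on a finite set, independent of the data. The *view* of a node consists of its seed and the messages it has sent and received. In each round a node sends a bit string to each neighbor. The lengths of these strings are determined by its view so far, so that silence is not a free message. Their contents may also depend on its data. At the end, each node outputs an estimate of $\vec x$. The graph is public and local computation is unrestricted.

*Definition 1:* An algorithm is *$\eta$-secure* on a class of instances if the following holds for each node $k$. Suppose two instances in the class give node $k$ the same data, and have the same function $\phi_J$ for every connected component $J$ of the graph with $k$ deleted. Then the two distributions of the view of node $k$ are within total variation distance $\eta$.

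Security against a *coalition* is defined in the same way, using the joint view of its members and deleting all of them from the graph. Rescaling private variables does not change $\phi_k$, so Definition 1 covers the change of data considered in [1].

### A. The Interior Point Assumption

We call $\vec x_0$ an *$\epsilon$-interior point* if every point within distance $\epsilon$ of $\vec x_0$ lies in $X$. The analysis of [1] assumes that some point satisfies the inequality constraints strictly, but its algorithm never uses that point. We distinguish the assumption that an $\epsilon$-interior point *exists* from the assumption that one is *known*, meaning that it is fixed in advance for the whole class of instances.

## III. THE COST OF SECURE OPTIMIZATION

We first describe how the network evaluates $\phi$ at a point $\vec x$ known to all nodes. The procedure has positive integer parameters $F$, $G$, and $q$, and uses a rooted spanning tree.

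*The Evaluation Algorithm:* If $\vec x\in X_k$, node $k$ sets $\omega_k=\lfloor F\phi_k(\vec x)\rfloor+\xi_k$, where $\xi_k$ is uniform on $\{0,\dots,G-1\}$. Otherwise it chooses $\omega_k$ uniformly modulo $q$. On each link of the graph, one endpoint sends the other a uniform mask modulo $q$. The sender adds this mask to its number and the receiver subtracts it. The masked numbers are summed modulo $q$ along the tree, and the root broadcasts the total $U\in\{0,\dots,q-1\}$. If $U<K(F+G)$, the nodes take $U/F$ as the value of $\phi(\vec x)$. Otherwise they declare $\vec x$ infeasible. All random choices are fresh and independent.

One violated constraint makes $U$ uniform, and further violations change nothing. The total therefore does not show which constraints failed, or how many. It also gives no direction toward the feasible set, which is why a starting point matters.

Let $\mathcal L(M,\epsilon)$ be the class of instances with linear constraints, zero costs, and no private variables, for which an $\epsilon$-interior point exists. Let $\mathcal L_m$ be the subclass of $\mathcal L(11,m^{-9})$ in which each node has at most $m$ constraints, all with integer coefficients of magnitude at most $m^9$.

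*Theorem 1:* (Algorithm Performance) Let $0<\epsilon,\nu,\eta<1/2$.

(a) Suppose an $\epsilon$-interior point is known. On every connected graph there is an algorithm that is $\eta$-secure against all coalitions and that, with probability at least $1-\eta$, gives all nodes the same $\vec x\in X$ with $\phi(\vec x)\le\min\phi+\nu$. The number of bits on each link is polynomial in $M$ and $\log\frac{K}{\epsilon\nu\eta}$.

(b) If an $\epsilon$-interior point exists but is not known, the same holds with an additional factor $(7/\epsilon)^M$ in the number of bits.

(c) On every tree there is a $0$-secure algorithm for $\mathcal L_m$ that finds a point of $X$ using $O(Km\log m)$ bits per link.

Our main result shows that (b) and (c) cannot be greatly improved. Call a point *$\epsilon$-feasible* if it is within distance $\epsilon$ of each set $X_k$.

*Theorem 2:* (Communication Lower Bound) There are absolute constants $c_0,c_1>0$ such that the following holds on every connected graph with $K\ge3$. Consider an algorithm that is $\frac1{10}$-secure on one of the classes below, and suppose that on every instance of the class each node outputs an $\epsilon$-feasible point with probability at least $3/4$.

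(a) For $\mathcal L_m$ with $m\ge225$ and $\epsilon=m^{-9}$, some node sends at least $c_0m$ bits in the worst case.

(b) For $\mathcal L(M,\epsilon)$ with $M\ge11$ and $\epsilon\le M^{-c_1}$, some node sends at least $(1/\epsilon)^{M/200}$ bits in the worst case.

*Corollary 1:* Let $K,M,\epsilon$ be as in Theorem 2(b). Consider linear programs in $M+1$ public variables for which an $(\epsilon/8)$-interior point exists and the origin is known to be feasible. The bound of Theorem 2(b) holds for every $\frac1{10}$-secure algorithm in which each node, with probability at least $3/4$, outputs an $(\epsilon/8)$-feasible point whose cost exceeds the optimum by at most $1/4$.

### A. Discussion

On a fixed graph, instances of $\mathcal L_m$ can be solved with a number of bits polynomial in $\log m$ if security is dropped [5] or if an interior point is known. Otherwise some node must send, up to a logarithmic factor, as many bits as it takes to list $m$ constraints. Thus the two aims of [1] conflict when security is taken in the sense of Definition 1. This does not contradict the narrower claim made in [1].

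By Theorem 2(b), no method that uses a number of bits polynomial in $M$ and $1/\epsilon$ can be made secure in general, whatever masks or noise are added to it. Additional links do not help either, as the bound holds on the complete graph against a single curious node.

It is cheap to hide only *which node holds* a constraint. Replace each linear constraint $\vec a\cdot\vec x\le b$ by a scaled cost $\max[\vec a\cdot\vec x-b,0]$. The origin is then an interior point, and Theorem 1(a) makes the total violation arbitrarily small. A node learns at most the summed penalty of each component. That sum still shows the redundant constraints, and these are what is expensive to hide.

Theorem 2 concerns nodes with unlimited computing power, and does not apply to security based on computational hardness.

## IV. PERFORMANCE ANALYSIS

We first prove a general result about a game on an auxiliary graph $\Gamma$. We speak of *vertices* and *edges* of $\Gamma$, and of *nodes* and *links* of the network.

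Fix three nodes $A,B,C$ and a number $0<\delta<1$. For an ordered pair $(u,v)$ of adjacent vertices, let $\Pr_{uv}$ denote the following experiment. Nodes $A$ and $B$ receive independent random vertex sets $S$ and $S'$. Each set contains $u$, and contains every other vertex independently with probability $\delta$. Node $C$ receives the unordered pair $\{u,v\}$ and must output $u$. The remaining nodes have no input.

Node $C$ could simply ask $A$ about both endpoints. We forbid this by requiring that $A$ and $B$ learn little about $v$, although they may learn $u$. The game does not reduce to a hard two-party problem by merging $C$ with $A$ or $B$, because for small $\delta$ the merged party already knows the answer with high probability.

*Theorem 3:* (Finding an Endpoint) Let $\kappa=10^{-8}$ and $\sigma>0$. Suppose $\Gamma$ has $N$ vertices, all degrees between $1$ and $\Delta$, and average degree at least $\Delta/2$. Suppose that every nonempty set of at most $\sigma$ vertices contains a vertex with at most $\kappa\Delta$ neighbors in that set.

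Consider an algorithm in which $A$ and $B$ each send at most $\ell$ bits, whatever the inputs. Suppose that for every $u$ and all neighbors $v,v'$ of $u$, the distributions of the view of $A$ under $\Pr_{uv}$ and $\Pr_{uv'}$ are within total variation distance $\eta$, and likewise for $B$. If $(u,v)$ is uniform over ordered adjacent pairs, then:

$$\Pr[C\text{ outputs }u]\le 0.52+2\eta+10^{15}\frac{\ell}{\delta\sigma}\tag{1}$$

*Proof:* We have $\sigma<N$, as otherwise deleting vertices one at a time would show that $\Gamma$ has at most $\kappa\Delta N$ edges. Define:

$$\gamma\triangleq1/400,\qquad \mu\triangleq1600N/\sigma,\qquad\lambda\triangleq\mu/\sqrt\kappa$$

Write $\operatorname{avg}$ for the average over ordered adjacent pairs $(u,v)$. The degree assumptions imply, for every non-negative function $g$ on the vertices:

$$\operatorname{avg}g(u)=\operatorname{avg}g(v)\le\frac2N\sum_wg(w)\tag{2}$$

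Split each round into a *sending step* followed by a *receiving step*, and number the steps $1,\dots,t_{end}$. Parts 1 to 3 below concern node $A$, and apply equally to $B$.

*1) Two martingales.* Let $\pi[t]$ be the view of $A$ after step $t$. Call the random set $S$ *free* if it contains every vertex independently with probability $\delta$, and is independent of the other inputs and the seeds.

Let $\mathcal S[t]$ be the family of inputs on which $A$, given the seed and incoming messages in $\pi[t]$, would send the outgoing messages in $\pi[t]$. Once the other inputs and all seeds are fixed, the family of inputs producing the view $\pi[t]$ is either $\mathcal S[t]$ or empty. Hence, whenever $S$ is free, its distribution given $\pi[t]$ is the product distribution conditioned on $\mathcal S[t]$. Using this conditional distribution, define for each vertex $w$:

$$Z_w[t]\triangleq\frac1\delta\Pr\big[w\in S\mid S\in\mathcal S[t]\big]$$

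For each $u$, fix one neighbor $v(u)$ and let $P_u^*\triangleq\Pr_{u\,v(u)}$. Let $P_u$ be the same experiment with $S$ free. Let $P\triangleq\frac1N\sum_uP_u$, with expectation $\mathbb E$, and define:

$$L_w[t]\triangleq P_w(\pi[t])/P(\pi[t])$$

Thus $Z_w$ measures what $A$ has disclosed about $w$, and $L_w$ measures how strongly the incoming messages point to $w$.

Under $P$, both processes are non-negative martingales that start at $1$. The process $Z_w$ changes only at sending steps. The process $L_w$ changes only at receiving steps, because the conditional distribution of the next outgoing messages is the same under every $P_w$.

Since $P_u^*$ is $P_u$ conditioned on $u\in S$, the distribution of $\pi[t]$ under $P_u^*$ has density $Z_u[t]L_u[t]$ with respect to $P$. The same is true at stopping times. By hypothesis, every event $\mathcal F$ determined by the view of $A$ satisfies:

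$$\textstyle\Pr_{uv}[\mathcal F]\le P_u^*[\mathcal F]+\eta\tag{3}$$

Let $h(z)\triangleq z\ln z-z+1$, which is convex and non-negative. The relative entropy of a Bernoulli variable with mean $\delta z$ from one with mean $\delta$ is $\delta h(z)+(1-\delta)h(\frac{1-\delta z}{1-\delta})\ge\delta h(z)$. Under $P$ the indicators $1_{w\in S}$ are independent, so:

$$\delta\sum_w\mathbb E\,h(Z_w[t_{end}])\le\sum_wI(1_{w\in S};\pi[t_{end}])\le I(S;\pi[t_{end}])\le\ell\tag{4}$$

For the last inequality, condition on the other inputs and the seeds, which are independent of $S$. The view then takes at most $2^\ell$ values.

*2) A stopping rule.* At step $t$, call $w$ *exposed* if $|Z_w[t]-1|\ge\gamma$, and *heavy* if $L_w[t]\ge\lambda$. Let $W[t]$ be the set of vertices $w$ such that $L_w$ has reached $\mu$ by step $t$. The maximal inequality for non-negative martingales gives:

$$\mathbb E\,|W[t_{end}]|\le N/\mu,\qquad \mathbb E\,|\{w:w\text{ is ever heavy}\}|\le N/\lambda\tag{5}$$

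For an edge $e=\{u,v\}$, let $\tau_e$ be the first step $t$ at which an endpoint of $e$ is exposed or heavy, or $|W[t]|>\sigma$. Set $\tau_e=\infty$ if there is no such step. Define the events:

- $\mathcal E^1_e$: $\tau_e$ is a sending step.
- $\mathcal E^2_e$: $\tau_e$ is a receiving step and $|W[\tau_e]|>\sigma$.
- $\mathcal E^3_{uv}$: $\tau_e$ is a receiving step, $|W[\tau_e]|\le\sigma$, and $L_u[\tau_e]\le L_v[\tau_e]$.

*3) The three events are unlikely.* Because $z\ln z\ge2z-2\sqrt z$, we have:

$$h(z)\ge(\sqrt z-1)^2\ge\frac{(z-1)^2}{2(z+1)}$$

If $|z-1|\ge\gamma$, then $|z-1|\ge\gamma(z+1)/3$, and so $h(z)\ge\gamma^2(z+1)/18$. On $\mathcal E_e^1$, one endpoint is exposed at step $\tau_e$, and $L_u[\tau_e]=L_u[\tau_e-1]<\lambda$. If $u$ is not exposed then $Z_u[\tau_e]\le2$. In either case:

$$Z_u[\tau_e]L_u[\tau_e]\le\frac{36\lambda}{\gamma^2}\big(h(Z_u[\tau_e])+h(Z_v[\tau_e])\big)$$

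Each $h(Z_w[t])$ is a submartingale. Thus (2) and (4) yield:

$$\operatorname{avg}P_u^*[\mathcal E^1_e]\le\frac{144\lambda\ell}{\gamma^2\delta N}\tag{6}$$

On the other two events $Z_u[\tau_e]\le2$. Hence $P_u^*[\mathcal E_e^2]\le2P_u[|W[t_{end}]|>\sigma]$. Using (2), (5), and the definition of $P$:

$$\operatorname{avg}P_u^*[\mathcal E^2_e]\le\frac{4N}{\mu\sigma}\tag{7}$$

For the third event, call $e=\{u,v\}$ *active* if $\mathcal E^3_{uv}$ or $\mathcal E^3_{vu}$ occurs, and let $m_e\triangleq\min[L_u[\tau_e],L_v[\tau_e]]$. Then:

$$\sum_{(u,v)}P_u^*[\mathcal E^3_{uv}]\le4\,\mathbb E\sum_{e\text{ active}}m_e\tag{8}$$

Let $W^*$ be the last of the increasing sets $W[t]$ that has at most $\sigma$ elements. Every active edge $e$ has an endpoint that is heavy at step $\tau_e$, and satisfies $W[\tau_e]\subseteq W^*$.

An active edge with an endpoint outside $W^*$ has $m_e<\mu$. By (5), the expected total of $m_e$ over such edges is at most $\mu\Delta N/\lambda$.

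Now consider edges inside $W^*$. By repeatedly deleting a vertex with at most $\kappa\Delta$ remaining neighbors, we can assign each of these edges to one of its endpoints so that no vertex receives more than $\kappa\Delta$ edges. Let $\Lambda_w$ be the value of $L_w$ when $w$ first becomes heavy, or $0$ if it never does. Optional stopping gives $\mathbb E\Lambda_w\le1$. Each endpoint $w$ of an active edge $e$ satisfies $m_e\le\lambda+\Lambda_w$, because $w$ is not heavy before step $\tau_e$. The expected total over active edges inside $W^*$ is therefore at most $\kappa\Delta(\lambda N/\mu+N)$.

The two totals sum to at most $3\sqrt\kappa\,\Delta N$. There are at least $N\Delta/2$ ordered adjacent pairs, so (8) gives:

$$\operatorname{avg}P_u^*[\mathcal E^3_{uv}]\le24\sqrt\kappa\tag{9}$$

Let $\mathcal F_{uv}$ be the union of $\mathcal E_e^1,\mathcal E_e^2,\mathcal E_{uv}^3$ and the three corresponding events for node $B$. Let $f_{uv}\triangleq\Pr_{uv}[\mathcal F_{uv}]$. Applying (3) once for each node, and then (6), (7), and (9):

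$$\operatorname{avg}f_{uv}\le2\eta+48\sqrt\kappa+\frac{8N}{\mu\sigma}+\frac{288\lambda\ell}{\gamma^2\delta N}\tag{10}$$

*4) Exchanging the endpoints.* Fix $e=\{u,v\}$, and use superscripts to distinguish the two nodes. Let $\tau\triangleq\min[\tau_e^A,\tau_e^B]$. The *history* at step $t$ consists of all seeds and all messages in the network up to that step.

Consider the experiment in which $C$ holds $e$ and both $S$ and $S'$ are free. Given the history, these sets are independent, with the product distributions conditioned on $\mathcal S^A[t]$ and $\mathcal S^B[t]$. Relative to this experiment, the history therefore has density $Z_u^A[t]Z_u^B[t]$ under $\Pr_{uv}$, and density $Z_v^A[t]Z_v^B[t]$ under $\Pr_{vu}$.

Call a run *clean* if $\tau$ is infinite or is a receiving step. On a clean run, all four factors are within $\gamma$ of $1$ at step $\min[\tau,t_{end}]$. Hence, for every set $\mathcal G$ of clean runs that is determined by the history at that step:

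$$\textstyle\big|\Pr_{uv}[\mathcal G]-\Pr_{vu}[\mathcal G]\big|\le(1+\gamma)^2-(1-\gamma)^2=4\gamma\tag{11}$$

Let $\mathcal G_{vu}$ be the event that $\mathcal E^3_{vu}$ occurs for a node whose stopping time equals $\tau$. This event is contained in $\mathcal F_{vu}$, and (11) applies to it. If $\tau<\infty$ and $\mathcal F_{uv}$ does not occur, then $\mathcal G_{vu}$ occurs. Thus:

$$\textstyle\Pr_{uv}[\tau<\infty]\le f_{uv}+f_{vu}+4\gamma$$

Applying (11) also to the event that $\tau=\infty$ and $C$ outputs $u$, we obtain:

$$\textstyle\Pr_{uv}[C\text{ outputs }u]+\Pr_{vu}[C\text{ outputs }v]\le1+f_{uv}+f_{vu}+8\gamma$$

The overall success probability is therefore at most $\frac12+4\gamma+\operatorname{avg}f_{uv}$. Substituting (10) and the values of $\gamma,\kappa,\mu,\lambda$ proves (1). □

### A. Proof of Theorem 2

We construct a graph that satisfies the conditions of Theorem 3, and then express its game by linear constraints.

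*1) The graph.* Fix integers $n\ge2$ and $D\ge1$, and let $Y\triangleq2D^2n^2$. Take a left copy and a right copy of the set of pairs:

$$(s,y)\in\{0,\dots,n-1\}^D\times\{-Y,\dots,Y\}^{2D-1}$$

Sequences are indexed from $0$ and extended by zeros. Join $(s,y)$ to a vertex $(s',y')$ on the opposite side when $y+y'=s*s'$, where $*$ denotes convolution. For $D=1$ this is a form of the standard grid with many point-line incidences [15].

Each $s'$ determines $y'$, so all degrees are at most $\Delta\triangleq n^D$. The entries of $s*s'$ lie in $[0,Dn^2]$. Hence $(s,y)$ has degree exactly $\Delta$ if all entries of $y$ are at least $-Y+Dn^2$. This condition fails for a fraction at most $(2D-1)Dn^2/(2Y+1)\le1/2$ of the vertices, so the average degree is at least $\Delta/2$. Delete the isolated vertices and call the resulting graph $\Gamma$.

Regard each sequence as the coefficients of a polynomial, and fix a transcendental real number $\theta$. Map a left vertex $(s,y)$ to the point $(s(\theta),y(\theta))$. Map a right vertex $(s',y')$ to the line with slope $s'(\theta)$ and intercept $-y'(\theta)$. Both maps are injective, and every edge becomes an incidence.

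The Szemerédi-Trotter theorem [16] states that $i$ points and $j$ lines in the real plane have $O((ij)^{2/3}+i+j)$ incidences. Thus any $k$ vertices span at most $c_2k^{4/3}$ edges, for an absolute constant $c_2$, and one of them has at most $2c_2k^{1/3}$ neighbors among them. The conditions of Theorem 3 on $\Gamma$ hold with:

$$\sigma=\big(\kappa\Delta/(2c_2)\big)^3\tag{12}$$

*2) The constraints.* Let $R\triangleq100D^5n^4$. The next lemma uses the familiar device of linearizing a squared incidence equation (see, for example, [17]).

*Lemma 1:* There are distinct points $\vec z_u\in\mathbb Z^{10D+1}$ with $\|\vec z_u\|\le R$, and affine functions $a_u$ with integer coefficients whose magnitudes sum to at most $R$, such that:

$$a_u(\vec z_u)=0,\qquad a_u(\vec z_v)=1\ \text{ if $v$ is adjacent to }u,\qquad a_u(\vec z_w)\le-1\ \text{ for all other }w$$

*Proof:* Write $|\cdot|$ for the Euclidean norm. Let $\psi(s,y)\in\mathbb Z^{5D}$ list the entries of $s$ and $y$, the number $|y|^2$, and the numbers:

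$$\alpha_i=\sum_js_js_{i+j},\qquad\beta_i=\sum_js_jy_{i+j}\qquad(0\le i<D)$$

Fix a vertex $u=(s',y')$. We have $|s|^2=\alpha_0$ and:

$$|s*s'|^2=\sum_{i,j}s'_is'_j\alpha_{|i-j|},\qquad y\cdot(s*s')=\sum_is'_i\beta_i$$

Hence both of the following are affine functions of $\psi(s,y)$:

$$1-2|y+y'-s*s'|^2,\qquad -|s-s'|^2-|y-y'|^2\tag{13}$$

Put $\vec z_w=(\psi(w),\vec0,1)$ for left vertices and $\vec z_w=(\vec0,\psi(w),0)$ for right vertices. The two sides use separate blocks of coordinates, and the last coordinate allows them separate constant terms. So a single affine function $a_u$ agrees with the first expression in (13) on the side opposite to $u$, and with the second on the side of $u$. Its values are as claimed because the squared norms are integers.

In units of $D^5n^4$, expanding (13) gives linear coefficients of total magnitude at most $32$ and $12$, and constant terms of magnitude at most $17$ and $9$. The coefficients of $a_u$ thus total at most $32+12+2(17+9)\le100$ units. Every entry of $\psi$ has magnitude at most $2DY^2\le R$. □

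Let $\rho\triangleq1/(12R^2)$ and $r\triangleq\rho/(4R)$. For each vertex, define a cone, a half-space, and the tip that the half-space cuts from the cone:

$$\mathcal C_u\triangleq\{\vec z:\|\vec z-\vec z_u\|\le6R\,a_u(\vec z)\},\qquad\mathcal H_u\triangleq\{\vec z:a_u(\vec z)\le\rho\},\qquad\mathcal T_u\triangleq\mathcal C_u\cap\mathcal H_u$$

Each cone is given by $2(10D+1)$ linear inequalities.

*Lemma 2:*

(a) $\mathcal T_u\subseteq\mathcal C_v$ if $v$ is adjacent to $u$, and $\mathcal T_u\subseteq\mathcal H_w$ if $w$ is not adjacent to $u$.

(b) $\mathcal T_u$ contains a cube of radius $r$.

(c) A point within distance $r$ of both $\mathcal C_u$ and $\mathcal H_u$ is at distance less than $1/2$ from $\vec z_u$.

*Proof:* Every $a_w$ is $R$-Lipschitz. If $\vec z\in\mathcal T_u$, then $\|\vec z-\vec z_u\|\le6R\rho=1/(2R)$, so $|a_w(\vec z)-a_w(\vec z_u)|\le1/2$ for all $w$. For a neighbor $v$ this gives $6Ra_v(\vec z)\ge3R\ge\|\vec z-\vec z_v\|$. For a non-neighbor $w\ne u$ it gives $a_w(\vec z)<0$. This proves (a).

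For (b), choose a neighbor $v$ and center the cube at $\vec z_u+\frac\rho2(\vec z_v-\vec z_u)$. On this cube, $\rho/4\le a_u\le3\rho/4$ and $\|\vec z-\vec z_u\|\le\rho R+r\le6R\rho/4$.

For (c), let $\vec z\,'\in\mathcal C_u$ be within $r$ of the given point. It is within $2r$ of $\mathcal H_u$, so $a_u(\vec z\,')\le3\rho/2$ and $\|\vec z\,'-\vec z_u\|\le9R\rho$. Finally, $9R\rho+r<1/2$. □

*3) The reduction.* Let $A$ and $B$ be two leaves of a spanning tree of the network, so that deleting either one leaves the network connected. Let $C$ be any third node. Given the inputs of the game, assign constraints as follows:

- Node $A$ has the constraints $\mathcal H_w$ for $w\in S$.
- Node $B$ has the constraints $\mathcal H_w$ for $w\in S'$.
- Node $C$ has the constraints $\mathcal C_u$ and $\mathcal C_v$, listed in a fixed order of the vertices.

The other nodes have no constraints, and all costs are zero. We identify $\vec z$ with $2R$ times the first $10D+1$ coordinates of $\vec x$. Any further coordinates are restricted only by $\Omega$. By Lemma 2(c), every tip lies in the range $\|\vec z\|\le 2R$ allowed by $\Omega$. Assume that:

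$$M\ge10D+1,\qquad\epsilon\le r/(2R)=1/(96R^4)\tag{14}$$

Set $\delta=1/(1000\Delta)$. Call $(u,S,S')$ *regular* if neither set contains a neighbor of $u$ and both sets have at most $1+N/\Delta$ elements. By the union bound and Markov's inequality, regularity fails with probability at most $4\delta\Delta=0.004$. For regular inputs, Lemma 2(a) gives:

$$X_A\cap X_C=X_B\cap X_C=\mathcal T_u\tag{15}$$

By Lemma 2(b) and (14), these instances belong to $\mathcal L(M,\epsilon)$.

Suppose the regular instances belong to the class of the given algorithm, and that no node sends more than $\ell$ bits on that class. Extend the rules of the algorithm arbitrarily to all other inputs and views, with a node falling silent rather than exceeding $\ell$ bits.

By (15), the combined program of all nodes other than $A$ does not depend on $v$. Definition 1 then shows that the views of $A$ under $\Pr_{uv}$ and $\Pr_{uv'}$ are within distance $0.104$. The same holds for $B$.

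Let $C$ output the endpoint $w$ whose point $\vec z_w$ is nearest to its estimate. By Lemma 2(c), this endpoint is $u$ whenever the estimate is $\epsilon$-feasible. So $C$ succeeds with probability at least $0.746$. Theorem 3 now gives $0.746\le0.728+10^{15}\ell/(\delta\sigma)$. By (12), there is an absolute constant $c_3>0$ such that:

$$\ell\ge c_3\Delta^2=c_3n^{2D}\tag{16}$$

For part (a), take $D=1$ and $n=\lfloor\sqrt m/3\rfloor$. In a regular instance, $A$ and $B$ each have at most $8n^2+3\le m$ constraints, and $C$ has $44$. For $m\ge225$ we have $96R^4\le m^9$, so (14) holds. After clearing denominators, all coefficients have magnitude at most $24R^4\le m^9$. The regular instances therefore lie in $\mathcal L_m$, and (16) gives $\ell\ge c_3m/36$.

For part (b), take $D=\lfloor(M-1)/10\rfloor\ge M/20$ and $n=\lfloor\epsilon^{-1/18}\rfloor$. Condition (14) follows from $96\cdot10^8D^{20}\le\epsilon^{-1/9}$, which holds if $c_1$ is large enough. Again for large enough $c_1$:

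$$\ell\ge c_3(\epsilon^{-1/9}/4)^D\ge\epsilon^{-D/10}\ge\epsilon^{-M/200}$$

This proves Theorem 2. □

*Proof of Corollary 1:* Given an instance of $\mathcal L(M,\epsilon)$, replace each $X_k$ by the polytope $\{(\chi\vec x,\chi):\vec x\in X_k,\ 0\le \chi\le1\}$, and give node 1 the cost $(1-\chi)/2$. This operation commutes with intersection, so a secure algorithm for the new instances is secure for the original ones. The origin is feasible. If $\vec x_0$ is $\epsilon$-interior, then $(\vec x_0/2,1/2)$ is $(\epsilon/8)$-interior. An output $(\vec y,\chi)$ of the stated quality has $\chi\ge1/2$, and then $\vec y/\chi$ is $\epsilon$-feasible for the original instance. Theorem 2(b) applies. □

### B. Proof of Theorem 1

Suppose the network performs $T$ evaluations, each at a point determined by the earlier totals. All nodes can compute these points, so each link carries at most three numbers modulo $q$ per evaluation. For a tolerance $\zeta>0$, choose:

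$$G=\lceil KT/\eta\rceil,\qquad F=\lceil KG/\zeta\rceil,\qquad q=\lceil K(F+G)T/\eta\rceil$$

If $\vec x\in X$, then $U<K(F+G)$ and $|U/F-\phi(\vec x)|\le KG/F\le\zeta$. Otherwise $U$ is uniform, and $\vec x$ is declared infeasible except with probability at most $\eta/T$. Thus all evaluations are correct with probability at least $1-\eta$.

To prove security, fix a coalition and condition on the masks of the links that touch it. Within each remaining component $J$, the masked numbers are uniform subject to their sum. Indeed, the masks on a spanning tree of $J$ add a uniform zero-sum vector. Hence the view of the coalition in one evaluation can be generated from its own data and the independent sums $\sum_{k\in J}\omega_k$ modulo $q$.

Compare two instances with the same $\phi_J$. If $\phi_J(\vec x)=\infty$, the sum is uniform in both. Otherwise rounding shifts one distribution relative to the other by at most $|J|$, and the noise of one node makes their distance at most $|J|/G$. Coupling the evaluations one at a time bounds the distance between the complete views by $TK/G\le\eta$.

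For part (a), we use the following form of the Yudin-Nemirovskii theorem [13, Section 4.3], in which balls and distances are Euclidean. Let $E$ be a compact convex set that contains a given ball with center $\vec e_0$ and lies in another given ball. Suppose an oracle, given a rational point and a tolerance, correctly asserts either that the point is within that tolerance of $E$, or that the ball of that radius about the point is not contained in $E$. Then, given a linear objective and a number $\beta$ smaller than the inner radius, a deterministic algorithm finds a point within $\beta$ of $E$ whose objective exceeds by at most $\beta$ that of every point whose $\beta$-ball lies in $E$. Its running time is polynomial in the dimension and the bit lengths of the given quantities.

By halving $\epsilon$ and rounding, we may assume that $\epsilon$ and the coordinates of the known point $\vec x_0$ have $O(\log(1/\epsilon))$ bits. We minimize the last coordinate over:

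$$E\triangleq\{(\vec x,\chi):\vec x\in X,\ \phi(\vec x)\le \chi\le K+2\}$$

This set contains the ball of radius $\epsilon$ about $\vec e_0=(\vec x_0,K+1)$, and lies in the concentric ball of radius $2M+K+2$. One evaluation implements the oracle: make the first assertion if $\vec x$ is declared feasible and $U/F\le \chi\le K+2$, and the second otherwise. The polynomial time bound fixes $T$ and $\zeta$ in advance. We pad or truncate every run to exactly $T$ evaluations.

Let $\vartheta=1/\lceil(2K+3)/\nu\rceil$ and $\beta=\vartheta\epsilon$. If $\vec e^{\,*}$ is optimal in $E$, then the $\beta$-ball about $(1-\vartheta)\vec e^{\,*}+\vartheta\vec e_0$ lies in $E$. So the returned point $\vec e$ has last coordinate at most $\min\phi+\vartheta(K+2)$. Since $\vec e$ is within $\vartheta\epsilon$ of $E$, the point $(1-\vartheta)\vec e+\vartheta\vec e_0$ lies in $E$. Its last coordinate is at most $\min\phi+\nu$, which proves (a).

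For part (b), let $j=\lceil2/\epsilon\rceil$. First evaluate $\phi$ on the grid of spacing $1/j$ in $\Omega$, which has at most $(7/\epsilon)^M$ points. Some grid point is the center of a block of $3^M$ feasible grid points. By convexity, the first such point is $(1/j)$-interior. Continue as in (a), with $T$ counting both phases.

For part (c), each node sends its parent the facets of $X_J$, where $J$ is its subtree. This polytope has full dimension, so its facet inequalities are unique once they are written with coprime integer coefficients and sorted. Pad each list to $Km+22$ entries. The root broadcasts the lexicographically least point of $X$, which is a vertex and has a fixed-length description of $O(\log m)$ bits. Every view is then a function of the node's own data and the sets $X_J$ of its branches. This proves Theorem 1. □

## V. CONCLUSIONS

We have studied the communication needed to solve a convex program over a network while revealing only sums of costs and intersections of feasible sets. With a known interior point, polynomial communication suffices on every connected graph. When an $\epsilon$-interior point merely exists, the cost on any fixed connected graph with three or more nodes is $(1/\epsilon)^{\Theta(M)}$ for $M\ge11$ and $\epsilon\le M^{-c_1}$. We have not optimized the constants. The best constant in the exponent, and the smallest dimension in which the linear bound of Theorem 2(a) holds, remain open.
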